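# Age of Information in Multicast Networks with Selfish Update Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several update streams share a source that multicasts to $n$ receivers. The type of each update is drawn at random, and a type $i$ update is stopped once the earliest $k_i$ receivers have it. We ask what happens when each stream picks its own $k_i$ to minimize its own average age. For shifted exponential link delays, we prove that a pure Nash equilibrium always exists. In the worst case, other thresholds reduce the equilibrium ages of all streams at once by a factor $(1+o(1))\,n^{1/3}\ln n$. Two streams, one of them rare, suffice for this loss. The same asymptotic worst case holds for any number of streams with increasing failure rate delays, whereas for general delays the loss is unbounded even when $n=2$. For shifted exponential delays, we also find the worst-case loss up to absolute constants as a joint function of $n$ and the smallest type probability. The results hold both for at-will updates and for Poisson arrivals that are discarded while the source is busy.

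## I. Introduction

The age of information at a receiver is the time since its freshest update was generated. In a multicast network, waiting for the slowest receiver makes all the others stale. Reference [1] shows that stopping each update after the earliest $k$ of $n$ deliveries can keep the age bounded as $n$ grows. Reference [2] lets two streams share the network, with thresholds $k_1$ and $k_2$, and traces a Pareto curve by minimizing weighted sums of the two ages. It also shows that, for large $n$, each stream would like the other to use threshold one. The streams thus have opposing interests, which [2] resolves by choosing both thresholds centrally. Later work on multicast preemption [3] and cyclic scheduling [4] also has a single decision maker.

Games with age as the cost have been studied for update rates in shared queues [5], [6] and for random access [7], [8]. The price of anarchy is infinite in the costly sampling game of [6], and tends to one for the utility function of [8]. Players in these games choose how often to transmit. Closer to our setting are the wireless LAN games of [9], [10], where throughput-maximizing stations lengthen their turns by lowering their bit rates and can reach inefficient equilibria. To our knowledge, the selfish choice of multicast stopping thresholds has not been studied.

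In this paper, we give each stream in the model of [2] control of its threshold and ask how far from the Pareto curve the network can end up. For shifted exponential delays, we first show that a pure equilibrium exists. Since waiting for all receivers takes order $\ln n$ time, one might expect a loss of order $\ln n$ at most. We show that the worst-case loss is asymptotically $n^{1/3}\ln n$, with leading constant one. It is approached by prisoner's dilemmas between a rare slow stream and a frequent fast stream, and the upper bound covers all delays with increasing failure rate. We then determine, for shifted exponential delays, how the loss depends on the probability of the rarest stream. Finally, we treat exogenous arrivals and give a budget rule that removes the loss.

## II. System Model and Age Metric

A source sends $m\ge2$ streams to $n\ge2$ receivers. Each update is independently of type $i$ with probability $p_i>0$. The $n$ link delays of a type $i$ update are independent copies of a continuous random variable $X^{(i)}$ with mean $a_i$ and finite variance. Delays are independent across updates. The update is terminated at the order statistic $X^{(i)}_{k_i:n}$.

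With at-will generation, the next update starts immediately. With exogenous arrivals, updates form a Poisson process of rate $\mu$, and those that find the source busy are discarded. We write $z$ for the mean idle time between transmissions, so that $z=0$ or $z=1/\mu$.

A *shifted exponential* delay is $c_i+b_i\xi$, where $\xi$ is exponential with mean one, $b_i>0$ and $c_i\ge0$. More generally, a continuous delay has *increasing failure rate* (IFR) if it is distributed as $\varphi(\xi)$ for a continuous, concave, strictly increasing $\varphi\ge0$. The mean and variance of $\xi_{k:n}$ are
$$h_k=\sum_{j=n-k+1}^n\frac1j,\qquad g_k=\sum_{j=n-k+1}^n\frac1{j^2}.$$
In particular, $h_n$ is the harmonic number $H_n$.

For $\mathbf k=(k_1,\dots,k_m)\in\{1,\dots,n\}^m$, let $\Delta_i(\mathbf k)$ be the time-averaged age of stream $i$ at a receiver. We call $\mathbf k$ an *equilibrium* if no stream $i$ can lower $\Delta_i$ by changing $k_i$ alone. The *loss* of $\mathbf k$ is the largest factor by which all ages can be improved together:
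$$\rho(\mathbf k)=\max_{\mathbf k'}\min_i\frac{\Delta_i(\mathbf k)}{\Delta_i(\mathbf k')}.$$
This is the Pareto version [12] of the price of anarchy [11]. Every weighted sum of the ages at $\mathbf k$, including the objective of [2], is at least $\rho(\mathbf k)$ times its minimum.

Let $P_n$ be the supremum of $\rho$ over all equilibria of all networks with $n$ receivers and shifted exponential delays. We write $P_n^{\rm IFR}$ when all IFR delays are allowed. We write $P_n(p_0)$ when the delays are shifted exponential and every $p_i\ge p_0$.

## III. Age Analysis

### A. At-will Update Generation

Here $z=0$. We keep $z$ in the formulas for use in Section III-B. Define
$$q_i=\frac{k_i}n,\quad x_i=E[X^{(i)}_{k_i:n}],\quad y_i=E[(X^{(i)}_{k_i:n})^2],\quad \ell_i=E[\min(X^{(i)}_1,X^{(i)}_{k_i:n})],$$
$$T=z+\sum_jp_jx_j,\qquad S=\sum_jp_jy_j,\qquad R=\frac S{2T},\qquad s_i=\frac{p_ix_i}T.$$
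Thus $s_i$ is the fraction of time used by stream $i$. When discussing one stream, we drop its index and write, for example, $x(k)$ for the value at threshold $k$.

We begin by splitting the age into a common part and a private part. For $m=2$, this is a rearrangement of [2, Theorems 1 and 2].

**Theorem 1.** *The average age of stream $i$ is*
$$\Delta_i=R+V_i,\qquad V_i=\frac{T/p_i-x_i}{q_i}+\frac{\ell_i}{q_i},\tag{1}$$
*where $T/p_i-x_i$ does not depend on $k_i$.*

**Proof:** A cycle consists of a transmission and the idle period after it. Its length $Y$ satisfies $E[Y]=T$ and $E[Y^2]=S+2zT$.

Fix a receiver, and let $I$ indicate that it gets a type $i$ update in the cycle. Let $Y^\circ$ be the delay of that update if $I=1$, and let $Y^\circ=Y$ otherwise. Then
$$E[I]=p_iq_i,\qquad E[Y^\circ]=T-p_i(x_i-\ell_i)-zp_iq_i.$$

The age $A$ at the start of the cycle is independent of the cycle, and the age at its end is $Y+(1-I)A$. Hence $E[A]=T/(p_iq_i)$ in steady state. The area under the age curve during the cycle is $Y^2/2+AY^\circ$. Dividing its mean by $T$ gives (1). ∎

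For shifted exponential delays, $\ell_i=c_i+b_iq_i$, so
$$\Delta_i=R+b_i+\frac{W_i}{q_i},\qquad W_i=c_i+\frac T{p_i}-x_i>0.\tag{2}$$
In the next theorem, we find an equilibrium by descending from the largest thresholds, in the manner of [13].

**Theorem 2.** *Let the delays be shifted exponential. Start from $(n,\dots,n)$, and repeatedly let any stream that strictly gains from lowering its threshold by one do so. After at most $m(n-1)$ steps, this process stops at an equilibrium.*

**Proof:** Fix all thresholds but one. For $k<n$, let $d_k=b/(n-k)$ and $D_k=R(k+1)-R(k)$. Exponential spacings are independent, so
$$x(k+1)=x(k)+d_k,\qquad y(k+1)=y(k)+2d_kx(k+1).$$
It follows that
$$D_k=\frac{p\,d_k\,[x(k+1)-R(k)]}{T(k)+p\,d_k}=\frac{p\,d_k\,[x(k+1)-R(k+1)]}{T(k)},\tag{3}$$
$$\Delta(k+1)-\Delta(k)=D_k-\frac{nW}{k(k+1)}.\tag{4}$$
Since $x(k)\ge bk/n$, we also have
$$\frac{x(k+1)}{x(k)}\le1+\frac1k+\frac1{n-k}\le3.\tag{5}$$

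Suppose $D_k>0$ and $k\le n-2$. Use the first form in (3) for $D_{k+1}$ and the second for $D_k$. As $T(k)/T(k+2)\ge x(k)/x(k+2)$, we get
$$\frac{D_{k+1}}{D_k}\ge\frac{n-k}{n-k-1}\cdot\frac{x(k+2)}{x(k+1)}\cdot\frac{x(k)}{x(k+2)}>\frac k{k+2},$$
where the last step uses (5). Thus $k(k+1)D_k$ is strictly increasing once it is positive. By (4), once an increment of $\Delta$ is nonnegative, all later increments are positive. Every local minimum of $\Delta$ is therefore global.

It remains to show that no stream ever gains from raising its threshold by one during the process. This holds at the start, and it holds for a stream that has just moved down. That move lowers $T$, and by (4) it also lowers $R$. For any other stream with $k<n$, the quantity $D_k$ was positive and increases, by the first form in (3), while $W$ decreases. So (4) remains nonnegative. When the process stops, every stream is at a local minimum. ∎

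To bound the loss, we need some facts about IFR order statistics. Let
$$\Lambda_n=\max\left\{12,\ \max_{1/2\le h\le H_n}\frac{\sqrt{h^2+2}}{(1-e^{-h})^2}\right\}.$$
The inner function is continuous and equals $h+o(1)$ as $h\to\infty$. Hence $\Lambda_n=H_n+o(1)$.

**Lemma 1.** *For an IFR delay:*

*(a) $\ell/q$ is nonincreasing in $k$, and $qa\le\ell\le x$;*

*(b) $y\le2x^2$;*

*(c) $\sqrt y\le\Lambda_nqa$ whenever $q\ge1/2$.*

**Proof:** Part (a) is a classical total time on test inequality, and we include the argument. The quantity $\ell$ is linear in $\varphi$, and $\varphi$ is a nonnegative mixture of the constant $1$ and the functions $t\mapsto\min(t,u)$, $0<u\le\infty$. For the constant, $\ell/q=n/k$. For $\min(t,u)$, the unit hazard rate gives
$$n\ell=E\sum_j\min(\xi_j,\xi_{k:n},u)=E\min(k,\#\{j:\xi_j\le u\}).$$
In both cases $\ell/q$ is nonincreasing. Its value at $k=n$ is $a$, which proves (a).

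Part (b) follows from two standard facts [14, Ch. 2]: order statistics of i.i.d. IFR variables are IFR, and an IFR variable $X$ has $E[X^2]\le2E[X]^2$.

For (c), put $h=h_k\in[1/2,H_n]$. A supporting line of $\varphi$ at $h$ has slope at most $\varphi(h)/h$, so $y\le\varphi(h)^2(1+g_k/h^2)$. Concavity also gives $\varphi(t)\ge\varphi(h)\min(1,t/h)$, so $a\ge\varphi(h)(1-e^{-h})/h$. The claim follows from $g_k<2$ and $q\ge1-e^{-h}$. ∎

By Lemma 1 and (1), every threshold vector satisfies
$$\frac{a_i}{s_i}\le V_i\le\frac T{p_iq_i}=\frac{x_i}{q_is_i},\qquad R\le\sum_js_jx_j\le\max_jx_j.\tag{6}$$
If one stream raises its threshold from $k$ to $\hat k$, then $T$ increases, so
$$R(\hat k)-R(k)\le\frac{p\,y(\hat k)}{2T(\hat k)}\le x(\hat k).\tag{7}$$
Finally, let $\rho=\rho(\mathbf k)$, and use primes for quantities at a maximizing $\mathbf k'$. Then $a_i/s_i'\le\Delta_i'\le\Delta_i/\rho$ and $\sum_is_i'\le1$, which give
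$$s_i'\ge\frac{\rho a_i}{\Delta_i},\qquad\sum_i\frac{a_i}{\Delta_i}\le\frac1\rho.\tag{8}$$

The next lemma extends Lemma 1(c) to every threshold that a selfish stream might use.

**Lemma 2.** *With IFR delays, a threshold that is not strictly dominated satisfies $x\le\sqrt y\le\Lambda_nqa$. If $q<1/2$, it also satisfies $x\le8qa$.*

**Proof:** Only $q<1/2$ needs an argument. Let $\hat k=\lceil n/2\rceil$. We have $\ell(\hat k)\le a$. We also have $x(\hat k)\le2a$, because at least $n/2$ of the delays are as large as $X_{\hat k:n}$.

By (1) and (7), moving to $\hat k$ adds at most $4a-\ell/q$ to the age, whatever the other streams do. Hence $\ell\le4qa$. Since $\ell\ge(1-q)x$, we get $x\le8qa$, and Lemma 1(b) gives $\sqrt y\le12qa$. ∎

We can now determine the worst-case loss.

**Theorem 3.** *For every $n\ge2$,*
$$(n^{1/3}-2)H_n\le P_n\le P_n^{\rm IFR}\le(n^{1/3}+2)\Lambda_n.$$
*In particular, both $P_n$ and $P_n^{\rm IFR}$ equal $n^{1/3}(H_n+o(1))$. The lower bound holds already over two-stream networks in which waiting for all receivers is strictly dominant for both streams.*

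**Proof:** *Upper bound.* Consider an equilibrium, write $\Lambda=\Lambda_n$, and suppose $\rho>2\Lambda$. We use $z=0$ only through
$$\sum_is_i\ge\frac12.\tag{9}$$

We first claim that $R'<R/\rho$. Otherwise $\rho V_i'\le V_i$ for all $i$. By (6) and Lemma 2, this gives $\rho a_i/s_i'\le\Lambda a_i/s_i$. Then $s_i'>2s_i$ for all $i$, contradicting (9).

Next we bound $R'$ from below. From $y_i'\ge x_i'^2$ and (8),
$$R'\ge\frac{T'}2\sum_i\frac{s_i'^2}{p_i}\ge\frac{T'\rho^2}2\sum_i\frac{a_i^2}{p_i\Delta_i^2}.$$
Lemma 2 and (6) give $a_i\ge\sqrt{y_i}/(\Lambda q_i)\ge\sqrt{y_i}\,p_iV_i/(\Lambda T)$. With the weights $w_i=p_iy_i/S$, which sum to one, we obtain
$$\frac{R'}R\ge\frac{T'}T\,\frac{\rho^2}{\Lambda^2}\sum_iw_i\left(1-\frac R{\Delta_i}\right)^2.\tag{10}$$

Since $x_i'\ge a_i/n$ and $x_i\le\Lambda a_i$, we have $T'/T\ge1/(n\Lambda)$. By Lemma 1(b) and (8),
$$\sum_i\frac{w_iR}{\Delta_i}=\sum_i\frac{p_iy_i}{2T\Delta_i}\le\sum_i\frac{s_ix_i}{\Delta_i}\le\frac\Lambda\rho.$$
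The sum in (10) is therefore at least $1-2\Lambda/\rho$. Combining this with $R'/R<1/\rho$ gives $\rho^2(\rho-2\Lambda)<n\Lambda^3$. Hence $\rho-2\Lambda<n^{1/3}\Lambda$.

*Lower bound.* We may assume $n\ge8$. Take $m=2$, $c_1=c_2=0$, $p_1=\epsilon^3$, $b_1=1$ and $b_2=\epsilon^2$. Let $\epsilon\to0$ with $n$ fixed. For every $(k_1,k_2)$,
$$T\sim\epsilon^2h_{k_2},\qquad S\sim\epsilon^3(h_{k_1}^2+g_{k_1}),\qquad V_2=O(\epsilon^2).$$
Thus (2) yields
$$\epsilon\Delta_1\to\frac{n\,h_{k_2}}{k_1},\qquad\frac{\Delta_2}\epsilon\to\frac{h_{k_1}^2+g_{k_1}}{2h_{k_2}}.\tag{11}$$
Each limit is strictly decreasing in the stream's own threshold. So $k_i=n$ is strictly dominant for small $\epsilon$.

Put $r=n^{1/3}$ and $K=\lfloor r\rfloor-1$, and compare $(n,n)$ with $(K,1)$. For stream 1, the ratio of the ages tends to $KH_n$. For stream 2, it tends to
$$\frac{H_n^2+g_n}{nH_n(h_K^2+g_K)}\ge\frac{H_n(n-K+1)^2}{nK(K+1)}\ge KH_n.$$
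The last step uses $(n-K+1)^2\ge(n-r^2)^2=nr(r-1)^2\ge n(K+1)K^2$. As $K>r-2$, the bound follows. ∎

The two streams in (11) wait for different reasons. The rare stream seldom gets a turn and wants to reach every receiver when it does. The frequent stream holds the network to postpone the next slow update, a form of the waiting gain in [15]. Both are better off if the rare stream serves about $n^{1/3}$ receivers and the frequent stream serves one.

We remark that the IFR assumption cannot simply be dropped. Take $n=2$, $p_1=\epsilon^3$, and delays $\xi^\gamma$ and $\epsilon^2\xi^\gamma$ with $\gamma>1$. As in (11), we have $\Delta_1\sim x_2/(p_1q_1)$ and $\Delta_2\sim p_1y_1/(2x_2)$, so threshold $2$ is dominant for both streams. Moving to $(1,1)$ divides their ages by factors tending to $2^\gamma-\frac12$ and $(2^{2\gamma+1}-1)/(2^{\gamma+1}-1)$. Both are unbounded in $\gamma$.

The lower bound of Theorem 3 lets $p_1$ vanish. The next theorem gives the loss for every lower limit on the type probabilities.

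**Theorem 4.** *Let $n\ge2$ and $0<p_0\le1/2$. Put $N=\min\{n,1/p_0\}$ and $L=\ln N$. Then, with absolute implied constants,*
$$P_n(p_0)=\Theta(F),\qquad F=\min\left\{(NL^2H_n)^{1/3},\ \sqrt N\,L\right\}.$$
*The lower bound holds at every equilibrium of a suitable two-stream network.*

**Proof:** Note that $F\ge N^{1/3}L$, because $H_n\ge L$.

*Upper bound.* If $N=n$, use Theorem 3. Otherwise every $p_i\ge1/N$. Fix an equilibrium and put $\theta=T/R$. Again we use $z=0$ only through (9), which gives $S\ge(\sum_ip_ix_i)^2\ge T^2/4$ and hence $\theta\le8$.

Let $J=\{i:y_i/x_i\ge3R/2\}$. Since $\sum_is_iy_i/x_i=2R$ and $y_i\le2x_i^2$,
$$\sum_{i\in J}\frac{s_ix_i}R\ge\frac14.\tag{12}$$

We claim that $x_i/q_i=O(La_i)$ for $i\in J$. By Lemma 2, it is enough to consider $q\ge1/2$ and $x>5a$. In that case $h=h_k>5$, so $k\ge2$, and $x/b\le5h/4$. Since $g_k\le h$, we also have $y/x\le x+b\le6x/5$. Membership in $J$ then gives $x-R\ge x/5$, and so $s\ge pR/T\ge1/(8N)$.

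The stream does not gain from lowering its threshold. Using (3), (4), $W\le x/s$ and $k(k-1)\ge n^2/8$, we find
$$\frac{bs}{5(n-k+1)}\le D_{k-1}\le\frac{8x}{ns}.$$
Consequently
$$e^{h-1}\le\frac n{n-k+1}\le\frac{50h}{s^2}\le3200\,hN^2.$$
Thus $h=O(L)$. The claim follows from $x/q\le2ha$.

Now let $u_i=\min\{s_i,x_i/R\}$ and $U=\sum_{i\in J}u_i$. By (6), $\Delta_i\le2x_i/(q_iu_i)$. The claim, Lemma 2 and (8) therefore give
$$U=O(L/\rho),\qquad\sum_iu_i\le2\Lambda_n/\rho.$$
The identity $x_i/R=\theta s_i/p_i$ shows that $u_i\ge\theta s_i/8$. Summing over $i$ and using (9), we get
$$\theta=O(\min\{1,H_n/\rho\}).$$
The same identity gives $s_ix_i/R\le u_i+\theta Nu_i^2$, whichever term attains the minimum in $u_i$. By (12),
$$\tfrac14\le U+\theta NU^2.$$
Hence either $\rho=O(L)$ or $\rho^2=O(NL^2\min\{1,H_n/\rho\})$. In both cases $\rho=O(F)$.

*Lower bound.* Equilibria exist and $\rho\ge1$, so we may assume that $N$ exceeds a large absolute constant. Put
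$$\bar H=\min\{H_n,\sqrt NL\},\qquad M=F/\bar H.$$
Then $F^3=NL^2\bar H$ and $1\le M\le N^{1/3}$. Take two streams with $c_1=c_2=0$, $p_1=1/N$, $b_1=1$ and $b_2=M/N$. Note that $b_2=L^2/F^2$.

At $\mathbf k'=(\lceil M\rceil,1)$, we have $x_1'\le4M/n\le4b_2$ and $x_2'=b_2/n$. Equations (2) and (6) give $R'\le4b_2$, $V_1'\le2$ and $V_2'\le9b_2$. Thus
$$\Delta_1'\le6,\qquad\Delta_2'\le13L^2/F^2.\tag{13}$$

Consider any equilibrium, and write $v=W_1=Np_2x_2$. Then $T=(x_1+v)/N$ and
$$R\ge\frac{x_1^2+v^2/N}{2(x_1+v)}\ge\frac{x_1}{3\sqrt N},\tag{14}$$
where we used $(x_1+v)^2\le(N+1)(x_1^2+v^2/N)$.

If $k_2=n$, then $v\ge MH_n/2\ge F/2$. If $k_2<n$, then (3)–(5) force $R<x_2(k_2+1)\le3x_2$, so $v\ge NR/6$. In either case,
$$v\ge\min\{F/2,\ \sqrt N\,x_1/18\}.\tag{15}$$

Suppose that $x_1<L/2$. Then $k_1<n$, and (15) gives $v\ge N^{1/3}x_1/18$. Stream 1 does not gain from raising its threshold, so (3)–(5) yield
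$$\frac{nv}{k_1(k_1+1)}\le\frac{3x_1}{(n-k_1)v}.$$
As $q_1\le x_1$, this implies $v^2(1-q_1)\le6q_1^2x_1\le6x_1^2$. Hence $1-q_1=O(N^{-2/3})$. But then
$$x_1=h_{k_1}\ge-\ln(1-q_1+1/n)\ge\tfrac23L-O(1),$$
a contradiction for large $N$.

Therefore $x_1\ge L/2$, and (15) gives $\Delta_1\ge v\ge F/36$. If $\bar H=\sqrt NL$, then $F=\sqrt NL$ and (14) gives $R\ge L^2/(6F)$. If $\bar H=H_n$, then $v\le F$ and (14) gives
$$R\ge\frac{x_1^2}{2(x_1+F)}\ge\frac{L^2}{12F}.$$
Since $\Delta_2\ge R$, comparison with (13) shows that $\rho\ge F/216$. ∎

Theorem 4 has three regimes.

**Corollary 1.** *With $L_0=\ln(1/p_0)$, the order of $P_n(p_0)$ is*
$$\begin{cases}n^{1/3}\ln n,&\ln n\le L_0,\\[2pt](L_0^2\ln n/p_0)^{1/3},&L_0\le\ln n\le L_0/\sqrt{p_0},\\[2pt]L_0/\sqrt{p_0},&\ln n\ge L_0/\sqrt{p_0}.\end{cases}$$

For a fixed set of streams with shifted exponential delays, the equilibrium ages thus remain bounded as $n\to\infty$. The scalability found in [2] survives selfish choice, at a worst-case cost of order $p_0^{-1/2}\ln(1/p_0)$.

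### B. Exogenous Update Arrivals

Now let $z=1/\mu$. The proofs of Theorems 1 and 2 and of Lemmas 1 and 2 apply unchanged. The upper bounds in Theorems 3 and 4 apply whenever (9) holds. The following lemma covers the remaining case.

**Lemma 3.** *With IFR delays, an equilibrium with $z>T/2$ has $\rho\le12$.*

**Proof:** Consider a stream with the largest $x_i$, and suppose $q<1/5$. Comparing exponential spacings shows that $\xi_{2k:n}-\xi_{k:n}$ is stochastically at most $\frac32\xi_{k:n}$. Since $\varphi$ is subadditive and $\varphi(\frac32t)\le\frac32\varphi(t)$, we get $x(2k)\le\frac52x$. By (7), doubling the threshold raises $R$ by at most $\frac52x$.

On the other hand, $s<1/2$ gives $T/p-x>x$. By (1) and Lemma 1(a), doubling lowers $V$ by more than $x/(2q)>\frac52x$. This contradicts equilibrium.

Hence $q\ge1/5$, and (6) gives $\Delta\le x+5T/p\le6T/p$. At any threshold vector, (1) shows that this stream has age at least $z/p>T/(2p)$. ∎

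**Theorem 5.** *Theorems 2–4 hold for exogenous arrivals of any fixed rate $\mu$. In both modes of operation, they also hold if the shifts $c_i$ are required to be positive, as in [2].*

**Proof:** Only the lower bounds remain. Multiplying all delays by a large constant is equivalent to making $z$ small. The game is finite, and the ages in our examples are continuous in $(c_1,c_2,z)$ at zero. A small perturbation therefore preserves strict dominance, creates no new equilibrium, and changes each loss arbitrarily little. The perturbed game has an equilibrium by Theorem 2, and our lower bounds hold at every equilibrium of the unperturbed game. ∎

The same continuity argument carries the unbounded example after Theorem 3 over to exogenous arrivals.

The loss arises because a stream keeps its probability $p_i$ however long its turns are. In wireless LANs, the corresponding remedy is to allocate airtime [9]. Here a stream also affects the others through the second moment of its transmission time, so we budget both moments.

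Suppose the source can choose the $p_i$, and insert exponential idle periods, after the thresholds are announced. It can then realize any positive transmission rates $r_i=p_i/T$ with $\sum_ir_ix_i\le1$, by taking
$$p_i=\frac{r_i}{\sum_jr_j},\qquad z=\frac{1-\sum_jr_jx_j}{\sum_jr_j}.$$

**Corollary 2.** *Mark any target operating point by stars, and let the source use*
$$r_i=r_i^*\min\{x_i^*/x_i,\ y_i^*/y_i\}.$$
*Then each stream has a threshold that is optimal regardless of the other thresholds, and every equilibrium satisfies $\Delta_i\le\Delta_i^*$ for all $i$.*

**Proof:** The rates are feasible because $r_ix_i\le r_i^*x_i^*$. By (1),
$$\Delta_i=\frac12\sum_jr_jy_j+\frac{1/r_i-x_i+\ell_i}{q_i}.$$
Each term depends on a single threshold, which proves the first claim. Since $r_jy_j\le r_j^*y_j^*$ for every $j$, stream $i$ can guarantee an age of at most $\Delta_i^*$ by choosing $k_i^*$. ∎

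In particular, under these two budgets, selfish streams do at least as well as any chosen point on the Pareto curve of [2].

## References

[1] J. Zhong, E. Soljanin, and R. D. Yates. Status updates through multicast networks. In *Allerton Conference*, 2017. arXiv:1709.02427.

[2] B. Buyukates, A. Soysal, and S. Ulukus. Age of information in multicast networks with multiple update streams. 2019. arXiv:1904.11481.

[3] H.-C. Lin, K.-H. Lin, and H.-Y. Wei. Adaptive age of information optimization in rateless coding-based multicast-enabled sensor networks. *IEEE Journal of Selected Areas in Sensors*, 1:73–92, 2024.

[4] S. Liyanaarachchi, S. Ulukus, and N. Akar. Minimizing the age of two heterogeneous sources with packet drops via cyclic schedulers. 2024. arXiv:2401.12962.

[5] R. D. Yates and S. K. Kaul. The age of information: Real-time status updating by multiple sources. *IEEE Transactions on Information Theory*, 2019. arXiv:1608.08622.

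[6] S. Hao and L. Duan. Regulating competition in age of information under network externalities. 2019. arXiv:1904.01841.

[7] S. Gopal, S. K. Kaul, R. Chaturvedi, and S. Roy. A non-cooperative multiple access game for timely updates. 2020. arXiv:2001.08850.

[8] K. Saurav and R. Vaze. Game of ages. 2020. arXiv:2001.04427.

[9] G. Tan and J. Guttag. The 802.11 MAC protocol leads to inefficient equilibria. In *IEEE INFOCOM*, 2005.

[10] P. Chaporkar, A. Proutiere, and B. Radunović. Rate adaptation games in wireless LANs: Nash equilibrium and price of anarchy. Technical Report MSR-TR-2008-137, 2008.

[11] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In *STACS*, 1999.

[12] Y. Aumann and Y. Dombb. Pareto efficiency and approximate Pareto efficiency in routing and load balancing games. In *SAGT*, 2010.

[13] D. M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization*, 1979.

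[14] R. E. Barlow and F. Proschan. *Mathematical Theory of Reliability*. Wiley, 1965.

[15] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff. Update or wait: How to keep your data fresh. *IEEE Transactions on Information Theory*, 2017.
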